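# On tight SETH lower bounds for merging profiles under local permutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *permutation merge* (PM) problem asks for the best average of $N$ profiles of length $n$, when each may first be rearranged by moving its entries at most $w$ places. Charlton, Vukadinović Greetham and Singleton solve PM, and the more general problem $N$-MCLP, in time proportional to $n(w+1)^N\binom{2w}{w}^N$. We show how far this can be improved, assuming the Strong Exponential Time Hypothesis (SETH). The results for PM hold for any fixed even exponent in the error measure.

For every fixed $w\ge1$, and integer readings of polynomial size, the optimal base of the exponential in $N$ for PM is exactly $\binom{2w}{w}$. We give an algorithm with this base and prove that SETH excludes every smaller one.

For every fixed $N\ge2$, SETH implies that the known base $4^N$ of the exponential in $w$ is optimal for $N$-MCLP. For PM we obtain the lower bound $\max(16,4^{N-2})$ on this base, which is tight for two profiles.

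## 1 Introduction

We study the time needed to compute the *permutation merge* (PM) forecast of Charlton, Vukadinović Greetham and Singleton [3]. This forecast averages $N$ energy use profiles with respect to the adjusted error of Haben et al. [6], which lets each reading move by up to $w$ places. In [3], PM is treated as a case of the $N$-way minimum cost local permutation problem, $N$-MCLP. That problem is reduced to a shortest path computation in a layered graph with $B_w^N$ vertices per layer, where $B_w:=\binom{2w}{w}\le4^w$. The running time is proportional to $n(w+1)^NB_w^N$, which raises two questions:

1. For a fixed limit $w$, how fast must the time grow with $N$?
2. For a fixed number $N\ge2$ of profiles, how fast must it grow with $w$?

Assuming SETH, we answer the first question for PM with integer readings of polynomial size. The factor $(w+1)^N$ can be removed, and the remaining base $B_w$ is optimal for every $w\ge1$ (Corollary 1). For $w=1$, the value used in the forecasting experiments of [3], the answer is $2^N$ up to polynomial factors.

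Again assuming SETH, the answer to the second question for $N$-MCLP is that the base $4^N$ of [3] cannot be lowered for any $N\ge2$ (Corollary 2). For PM the base is at least $\max(16,4^{N-2})$ (Corollary 3). Thus the adjusted error between two profiles takes polynomial time [6], but their average takes time $16^{w(1-o(1))}$.

We know of no published algorithm for PM with a better base than that of [3], and of no published lower bound on these bases. Voß, Jain and Albayrak [9] responded to the exponential cost with subgradient heuristics. The closest lower bounds concern averages under dynamic time warping [1, 2]. They exclude time $n^{o(N)}$ under the Exponential Time Hypothesis, for a different distance. Consensus under adjacent swaps is studied in [5], with objectives that count edits.

We borrow three ideas. Storing groups of variables in long chains and repeating the clause tests along them follows Lokshtanov, Marx and Saurabh [8]. Encoding assignments by balanced sets, to obtain monotone clauses, follows Cygan et al. [4]. Processing a product one factor at a time goes back to Yates [10]. Our main task is to build chains that use all the states of the graph, and tests that read them, when the only available cost is the spread of a set of numbers.

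Section 2 defines the problems and Section 3 gives the algorithm. Section 4 gives the reduction for an arbitrary limit $w$, and Section 5 gives two reductions for fixed $N$. Section 6 derives the bounds on running time, and Section 7 concludes.

## 2 The permutation merge (PM) problem

Throughout, $p\ge2$ is a fixed even integer, and constants may depend on it. We write $[n]$ for $\{1,\dots,n\}$.

**Definition 1.** A permutation $\pi$ of $[n]$ is *$w$-local* if $|\pi(k)-k|\le w$ for all $k$. An *arrangement* is a tuple $(\pi^1,\dots,\pi^N)$ of $w$-local permutations. If $\pi^r(k)=i$, we say that *item* $i$ of profile $r$ lies in *column* $k$. Given a cost function $C$, the problem *$N$-MCLP* asks for an arrangement minimising $\sum_k C(k,\pi^1(k),\dots,\pi^N(k))$. □

**Definition 2.** Given profiles $\mathbf x^1,\dots,\mathbf x^N\in\mathbb R_{\ge0}^n$ and a limit $w<n$, the problem *PM* asks for a forecast $\mathbf y$ minimising
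$$\Psi(\mathbf y):=\sum_{r=1}^N\ \min_{\pi\ w\text{-local}}\ \sum_{k=1}^n\bigl(y_k-x^r_{\pi(k)}\bigr)^p .$$
We write OPT for the minimum. In *threshold PM* the readings are integers in $[0,U]$ and an integer $T$ is given. One must accept if $\mathrm{OPT}\le T$ and reject if $\mathrm{OPT}\ge T+1$. □

Exchanging the minimisations shows that PM is the case of $N$-MCLP in which a column with values $a_1,\dots,a_N$ costs
$$\Phi(a_1,\dots,a_N):=\min_f\sum_r(f-a_r)^p .$$
By convexity,
$$\Phi(a_1,\dots,a_N)\ \ge\ 2\left(\frac{a_r-a_{r'}}{2}\right)^p\qquad\text{for all }r,r'. \tag{1}$$

Our hard instances come from formulas of the following kind. We identify true with $+1$ and false with $-1$.

**Definition 3.** A *$(u,c)$-row formula* is a CNF formula whose variables are partitioned into *rows* of length $2u$. Each clause has between $1$ and $c$ literals, and is either *positive* (no literal negated) or *negative* (all literals negated). For every $u+1$ variables of a row, both the positive and the negative clause on them are present. □

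A satisfying assignment therefore *balances* each row, making exactly half of its variables true. Adding a fresh row with its balancing clauses does not affect satisfiability.

## 3 Advancing one profile at a time

We recall the graph of [3, Definition 7]. Its layers are numbered $0,\dots,n$. A vertex of layer $k$ is a tuple $(k,S^1,\dots,S^N)$, where each $S^r$ is one of $B_w$ *availability sets*. An edge into layer $k$ chooses, independently for each $r$, one of at most $w+1$ *moves* for $S^r$. The move determines the new availability set and the item $j^r=\pi^r(k)$, and the edge costs $C(k,j^1,\dots,j^N)$. A shortest path between two distinguished vertices solves $N$-MCLP [3, Theorem 2].

In PM the profiles interact only through the forecast value. Once that value is chosen, the $N$ moves can be made one after another.

**Theorem 1.**

*(a) For real readings and $0<\eta\le1$, a forecast with $\Psi\le(1+\eta)\mathrm{OPT}$ can be found in $O(nw^3N^{7/2}\eta^{-1/2}B_w^N)$ arithmetic operations.*

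*(b) For integer readings in $[0,U]$, with $U\ge1$, an optimal forecast can be found in $nw(NU)^{O(1)}B_w^N$ operations, counting real arithmetic and finding the roots of a polynomial of degree $p-1$ as unit cost. For $p=2$, $O(nwN^2UB_w^N)$ rational operations suffice.* □

**Lemma 1.** *Given sets $Y_1,\dots,Y_n$ of at most $\phi$ reals each, $\Psi$ can be minimised over $Y_1\times\dots\times Y_n$ in $O(nwN\phi B_w^N)$ operations.*

*Proof.* This is $N$-MCLP with $C(k,j^1,\dots,j^N)=\min_{f\in Y_k}\sum_r(f-x^r_{j^r})^p$. Replace the edges between layers $k-1$ and $k$ by a graph on new vertices $(k,f,r,\mathbf S)$, where $f\in Y_k$, $0\le r\le N$ and $\mathbf S=(S^1,\dots,S^N)$.

Edges of cost zero lead from $(k-1,\mathbf S)$ to $(k,f,0,\mathbf S)$, and from $(k,f,N,\mathbf S)$ to $(k,\mathbf S)$. An edge from stage $r-1$ to stage $r$ keeps $f$ and makes a move in $S^r$ alone. It costs $(f-x^r_j)^p$, where $j$ is the item selected.

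A path through the new vertices is precisely an old edge together with a choice of $f$. Hence distances between old vertices are unchanged. The new graph is acyclic and has $O(nwN\phi B_w^N)$ edges. □

*Proof (Theorem 1).* (a) Put $Q=\lceil(p^22^pN/\eta)^{1/2}\rceil$. At most $(2w+1)N$ readings can reach column $k$. For each pair $a\le b$ of them, put the numbers $a+(b-a)i/Q$, $0\le i\le Q$, into $Y_k$.

Consider a column of an optimal arrangement, with least value $a$ and greatest value $b$. Its optimal $f$ lies in $[a,b]$, and the derivative of the cost vanishes there. Rounding $f$ to the grid therefore adds at most $N\binom p2(b-a)^p/Q^2$, which is at most $\eta\Phi$ by (1). Now apply Lemma 1.

(b) The optimal $f$ for a column is a root of $\sum_r(f-a_r)^{p-1}$. This polynomial is determined by the integers $\sum_ra_r^j\in[0,NU^j]$, $1\le j<p$. There are $(NU)^{O(1)}$ possibilities, and we let $Y_k$ consist of all their roots in $[0,U]$. For $p=2$ these are the multiples of $1/N$. □

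## 4 Reducing satisfiability to PM with a given limit

We first explain the reduction informally.

*Example 1.* Let $w=1$. Suppose a profile alternates between the values $0$ and $2H$, out of phase with the forecast. Every item should then move. We can swap positions $(0,1),(2,3),\dots$ or positions $(1,2),(3,4),\dots$, and the choice persists along the profile. So the profile stores one bit.

Now add a *probe* profile reading $(H,-H,3H,H)$ at four columns where the forecast is about $(0,2H,0,2H)$. It has two equally good rearrangements, $(-H,H,H,3H)$ and $(H,3H,-H,H)$. The first lies below the forecast on the left half and above it on the right half, and the second does the opposite.

A small perturbation of an item in another profile now raises or lowers the cost according to the half into which that item moves. The probe takes the better of its two settings. The saving is therefore proportional to the absolute value of a linear form in the stored bits, and we are free to choose the form. □

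For general $w$ we use a sawtooth with $2w$ levels. Each level moves left or right, and half of the levels go each way, which gives $B_w$ states per profile.

**Theorem 2.** *Fix $c$. Let $F$ be a CNF formula with nonempty clauses of at most $c$ literals, over variables $e_{r,t}$ with $1\le r\le m$ and $0\le t<2w$. Suppose one of these variables, $z$, does not occur in $F$. In polynomial time one can construct an instance of threshold PM with limit $w$ and $N=m+2$ profiles, with $n$ and $U$ polynomial in $m$, $w$ and the size of $F$, such that:*

- *if $F$ has a satisfying assignment with $z=1$ and $\sum_te_{r,t}=0$ for all $r$, then $\mathrm{OPT}\le T$;*
- *if $F$ is unsatisfiable, then $\mathrm{OPT}\ge T+1$.* □

We start by expressing $F$ through absolute values. Write $ze$ for the assignment $e$ with every value multiplied by $z$.

**Lemma 2.** *One can compute in polynomial time a list of integer linear forms $\ell_j$ and an integer $\theta\ge0$ such that, for every assignment $e$,*
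$$\sum_j|\ell_j(e)|=\theta-2\cdot\#\{\text{clauses violated by }ze\}.$$

*Proof.* For a clause with literals $l_1,\dots,l_d$, take the $2^d$ forms $(d-2)z+\sum_i\alpha_il_i$ with $\alpha\in\{\pm1\}^d$. By symmetry, the sum of their absolute values does not depend on $e$.

In the form with $\alpha=(1,\dots,1)$, change $d-2$ to $d-1$. With $\Sigma=z\sum_il_i$, the sum changes by $|d-1+\Sigma|-|d-2+\Sigma|$. This is $1$ if $ze$ satisfies the clause, since then $\Sigma\ge2-d$. Otherwise $\Sigma=-d$ and it is $-1$. Do this for every clause. □

Let $A$ be the sum of the absolute values of all coefficients of these *clause forms*. Put
$$K=A+1,\quad Z=4wK+A,\quad\Theta=4wK+\theta,\quad H=p2^pNZ^2,\quad R=N^2H(8w)^{p+1}.$$
Introduce new variables $e_{0,t}$ and the $2w$ *pin forms* $K(e_{0,t}-e_{1,t})$.

**Definition 4.** Number the positions from $0$ to $n-1$. They are divided into $R$ identical *rounds*, and each round into *cells* of $4w$ positions. Each cell has a form. Within a round the forms are, in order: zero, the pin forms, zero, the clause forms, zero.

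Profiles $0,\dots,m$ are *carriers*. Item $i$ of a carrier has *level* $(i-w)\bmod2w$. Its value is $2H$ times its level, plus its *mark*. If a cell starts at $o$ and has form $\sum\xi_{r,t}e_{r,t}$, then item $o+w+t$ of carrier $r$ has mark $\xi_{r,t}$. All other marks are zero.

The last profile is the *probe*. A probe item of *grade* $j$ has value $(2j-1)H$. In every cell the grades are
$$\underbrace{1,\dots,w,\ 0,\ w+1,\dots,2w-1}_{\text{first half}},\quad\underbrace{1,\dots,w-1,\ 2w,\ w,\dots,2w-1}_{\text{second half}} .$$
□

Adding $H$ to all values changes no cost and puts the readings in $[0,U]$ with $U=4wH$. An item with a nonzero mark, or with grade $0$ or $2w$, cannot leave its cell. The absolute values of the marks in a round sum to $Z$.

A column is *clean*, of level $t$, if all its carrier items have level $t$ and its probe item has grade $t$ or $t+1$. Its *sign* is $-1$ for grade $t$ and $+1$ for grade $t+1$. Its *gain* is its sign times the sum of its marks. Define
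$$\lambda=\frac1{1+(N-1)^{1/(p-1)}},\qquad\mu=(1-\lambda)^{p-1}H^p,\qquad\gamma=p(\lambda H)^{p-1}.$$
Then $\lambda\le1/2$ and $(N-1)\lambda^{p-1}=(1-\lambda)^{p-1}$. It follows that
$$\mu=(N-1)(\lambda H)^p+((1-\lambda)H)^p\le H^p,\qquad\frac{pH^{p-1}}{2^{p-1}N}\le\gamma\le pH^{p-1}. \tag{2}$$

**Lemma 3 (column costs).** *A clean column with marks $\xi_r$ and gain $g$ satisfies*
$$\mu-\gamma g\ \le\ \Phi\ \le\ \mu-\gamma g+\tbinom p2H^{p-2}\sum_r\xi_r^2 .$$
*Every other column satisfies $\Phi\ge\mu+H^p/2$.*

*Proof.* Translating and reflecting a clean column of sign $s$ gives
$$\Phi=\min_f\Bigl((H-f)^p+\sum_r(f-s\xi_r)^p\Bigr).$$
Bound the first power below by its tangent at $(1-\lambda)H$, and the others by their tangents at $\lambda H$. The terms in $f$ cancel, leaving $\mu-\gamma g$. For the upper bound take $f=\lambda H$ and apply Taylor's theorem, using $\lambda H+Z\le H$.

A column that is not clean contains two values differing by at least $2H-2Z$. Since $Z\le H/(4p)$, inequality (1) gives $\Phi\ge2(H-Z)^p\ge\frac32H^p$. □

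The probe has two *settings* in each cell. In setting $\sigma=+1$, the first half holds grades $0,\dots,2w-1$ in order and the second half holds $1,\dots,2w$. In setting $\sigma=-1$ the two lists are exchanged. Both are $w$-local rearrangements of the cell: grades $0$ and $2w$ move $w$ places, and the others move at most one.

Suppose each column $k$ of a cell is clean of level $k\bmod2w$. In setting $\sigma$ the sign is then $-\sigma$ on the first half and $\sigma$ on the second. Hence, if the marked items of level $t$ in carrier $r$ move $e_{r,t}w$ places to the right, then
$$\text{a cell with form }\ell\text{ has total gain }\sigma\,\ell(e). \tag{3}$$

**Lemma 4 (the probe has no other settings).** *Suppose every column $k$ of a cell and of its two neighbours is clean of level $k\bmod2w$. Then the grades in the cell form one of the two settings.*

*Proof.* We first show that each half holds the grades $1,\dots,2w-1$ once each, together with one of the grades $0$ and $2w$.

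Let $w\ge2$ and $1\le j\le2w-1$. An item of grade $j$ starts at offset $j-1$ or $j$ of its half, and must go to a column of level $j-1$ or $j$. Such columns in other halves are at distance at least $2w-1>w$, so the item stays in its half. One column in each half is left for the grades $0$ and $2w$.

Let $w=1$, so that the cell reads $1,0,2,1$. Grade $0$ must go to offset $0$ or $2$, and grade $2$ to offset $1$ or $3$. A $1$-local permutation consists of disjoint adjacent swaps. So grade $0$ goes to offset $2$ exactly when grade $2$ goes to offset $1$, and the two end in different halves. The other columns hold grade $1$.

In a half containing grade $0$, that item occupies level $0$. This forces grade $1$ to level $1$, grade $2$ to level $2$, and so on. The half containing grade $2w$ is forced in the same way from the top. □

**Lemma 5 (from assignments to arrangements).** *In the first case of Theorem 2, $\mathrm{OPT}\le n\mu-R\gamma\Theta+R\gamma/2$.*

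*Proof.* Take the given assignment and put $e_{0,t}=-e_{1,t}$. In carrier $r$, send each item $i$ of level $t$ to column $i+e_{r,t}w$, provided that this lies in $[w,n-w)$. Each such column $k$ receives exactly one item, of level $k\bmod2w$.

Because $\sum_te_{r,t}=0$, the unplaced items are $w$ of the first $2w$ items and $w$ of the last $2w$. Put them, in order, into the first $w$ and the last $w$ columns. None moves more than $w$ places.

In each cell choose the setting with $\sigma\ell(e)\ge0$. All columns but the $2w$ outermost are clean, and those $2w$ contain no marks. By (3) and Lemma 2, each round has gain $4wK+\theta=\Theta$. Lemma 3 gives
$$\mathrm{OPT}\le n\mu-R\gamma\Theta+R\tbinom p2H^{p-2}Z^2+2wN(4wH)^p .$$
By (2) and the choices of $H$ and $R$, each of the last two terms is at most $R\gamma/4$. □

**Lemma 6 (from arrangements to assignments).** *If $F$ is unsatisfiable, then $\mathrm{OPT}\ge n\mu-R\gamma\Theta+R\gamma$.*

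*Proof.* Fix an arrangement and a round, and subtract $\mu$ from the cost of each column. It suffices to show that the round's total is then at least $-\gamma(\Theta-1)$.

If some column of the round is not clean, Lemma 3 bounds the total below by $H^p/2-\gamma Z\ge0$. So assume that all are clean. We must show that the gain of the round, an integer, is less than $\Theta$.

A pin cell has gain at most $2K$, and has gain $0$ if its two marked items share a column. If that happens in some pin cell, the gain of the round is at most $(2w-1)2K+A<\Theta$. So assume that it never happens.

Call column $k$ *pinned* if $\{\pi^0(k),\pi^1(k)\}=\{k-w,k+w\}$. A pinned column has level $k\bmod2w$. In the pin cell for $t$, the marked item $i$ of carrier $0$ shares its column with an item of carrier $1$ that has the same level and a different index. That index must be $i\pm2w$. Hence the column is pinned and is congruent to $t$ modulo $2w$.

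Next suppose that $k$ is pinned and $k+2w$ is in the round. By symmetry let $\pi^0(k)=k-w$ and $\pi^1(k)=k+w$. Item $k+w$ of carrier $0$ lies in a column $k'\in(k,k+2w]$. The item of carrier $1$ in that column has the same level and an index in $(k-w,k+3w]$. It is not $k+w$, which is taken, so it is $k+3w$. Thus $k'=k+2w$, and this column is pinned.

Consequently every column of the round after the pin cells is pinned. In such a column $k$, every carrier supplies item $k-w$ or item $k+w$. If $k$ and $k+2w$ are both such columns, item $k+w$ lies in exactly one of them. So the carrier moves its items in the same direction at $k$ as at $k+2w$. These directions define a single assignment $e$, valid in all the clause cells.

By Lemma 4, equation (3) and Lemma 2, the clause cells have total gain at most $\theta-2$. The gain of the round is therefore at most $\Theta-2$. □

*Proof (Theorem 2).* The bounds of Lemmas 5 and 6 differ by $R\gamma/2\ge4$. Approximating $\lambda$ by bisection, we can compute in polynomial time an integer $T$ such that both $T$ and $T+1$ lie between them. All the parameters are polynomially bounded. □

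## 5 Reductions with a fixed number of permutations

In this section $N\ge2$, $u$ and $c$ are constants, and the limit $w$ grows with the formula.

### 5.1 Merging two profiles

Two profiles leave no room for a probe, so we test clauses through competition for columns. Each variable is a value that occurs alternately in the two profiles, at intervals of almost $2w$. Each occurrence must be paired with the previous one or the next one, and this choice stores a bit. A pair stretched to nearly $2w$ fits into very few columns. We arrange that a violated clause on $d$ variables needs $d$ pairs to fit into $d-1$ columns.

**Theorem 3.** *From a $(u,c)$-row formula with $V$ variables one can construct in polynomial time an instance of threshold PM with $N$ profiles, $w=V/4+O(1)$, and $n,U$ polynomial in $V$. If the formula is satisfiable then $\mathrm{OPT}\le T$, and otherwise $\mathrm{OPT}\ge T+1$.* □

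We first prepare the formula. Adding $O(1)$ rows, split the rows into two *classes* of $L=V/2+O(1)$ variables each, with a fresh row in each class. In both fresh rows, force one variable true and one false by unit clauses. Extend every other clause so that it contains a forced variable from each class, choosing the one whose literal is false.

Satisfiability is unchanged, and each clause now has a single variable or meets both classes. Let $c$ denote the new bound on clause length, and put
$$s=u+2c,\qquad w=L/2+s .$$
We may assume $L\ge2s+c+1$, so that $w\le L$.

**Definition 5.** A *layout* $\rho$ numbers the variables of each class bijectively by $[L]$. The *base layout* $\rho^*$ does so row by row. For a clause $\Gamma$, a *$\Gamma$-layout* keeps the variables outside $\Gamma$ in their base order within each class.

In a sequence of layouts, *step* $j$ leads from $\rho_j$ to $\rho_{j+1}$, and gives each variable $x$ the *window*
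$$I_j(x)=[\rho_{j+1}(x)-s,\ \rho_j(x)+s].$$
We use two kinds of step, each between two $\Gamma$-layouts for some clause $\Gamma$.

- In a *slow* step, $\rho_{j+1}(x)\le\rho_j(x)+1$ for all $x$.
- Let $\Gamma$ have variables $x_1,\dots,x_a$ in one class and $y_1,\dots,y_b$ in the other, with $a\ge1$. In the *test* of $\Gamma$ we have $\rho_j(x_i)=i+b$, $\rho_j(y_i)=i+a$ and $\rho_{j+1}(x_i)=\rho_{j+1}(y_i)=2s+1+i$. □

**Lemma 7.** *At the test of $\Gamma$, the windows of its variables have no system of distinct integer representatives. Every proper subfamily of them has one within $[L]$.*

*Proof.* After subtracting $s+1$, the windows are $[i,i+b-1]$ for $i\in[a]$ and $[i,i+a-1]$ for $i\in[b]$. These $a+b$ windows lie in $[1,a+b-1]$, which proves the first claim.

The second claim is trivial for a unit clause, so let $a,b\ge1$. For intervals, it suffices to check Hall's condition on sets of $h$ consecutive integers. If $h\ge a+b-1$, it holds because the subfamily is proper. If $h\le a+b-2$, the set contains at most
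$$\max(0,h-b+1)+\max(0,h-a+1)\le h$$
windows. □

Any two $\Gamma$-layouts are joined by $O(L)$ slow steps, each an adjacent transposition involving a variable of $\Gamma$. We can therefore form a *round*: a list of polynomially many layouts that begins and ends with $\rho^*$ and tests every clause. By repeating layouts, we make its length even, and test negative clauses at even steps and positive clauses at odd steps.

Put $T=NL(2L)^p$, and let $\rho_0,\dots,\rho_J$ consist of $2^{p-1}(T+1)$ rounds.

**Definition 6.** The profiles have length $n=(J+1)L$. *Block* $j$ consists of positions $jL+1,\dots,(j+1)L$. In each block, profiles $1$ and $2$ hold one class each, and they exchange classes from one block to the next. The *occurrence* of variable $x$ in block $j$ is at position $jL+\rho_j(x)$. Its value is a serial number of $x$ in $[2L]$. Any further profiles are copies of profile $2$.

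The *link* $(x,j)$ is the pair of occurrences of $x$ in blocks $j$ and $j+1$. Under an assignment, it is *active* if $x$ is true and $j$ is even, or $x$ is false and $j$ is odd. □

Thus a clause is violated exactly when all its links at its test are active.

Call column $jL+L/2+\kappa$ *slot* $\kappa$ of step $j$. The slot lies $L/2+\kappa-\rho_j(x)$ places after the first item of $(x,j)$, and $L/2+\rho_{j+1}(x)-\kappa$ places before the second. Both items can therefore reach it only if $\kappa\in I_j(x)$. For $\kappa\in[L]$ this condition is also sufficient.

*Proof (Theorem 3).* Suppose the formula has a satisfying assignment. Each step has exactly $L$ active links, and we place them in its slots $1,\dots,L$. Let $\Gamma$ be the clause of the step.

First place the active links of $\Gamma$. At a test this is possible by Lemma 7. At a slow step each window contains at least $s\ge c$ of the slots, so a greedy choice succeeds.

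Place the other active links in the remaining slots in order of $\rho^*$, breaking ties arbitrarily. Since rows are balanced, the number of active links with $\rho^*\le h$ is within $u$ of $h$, for each $h\in\{0,\dots,L\}$. So the rank of an active link $(x,j)$ among all those of its step is within $u$ of $\rho^*(x)$. For $x\notin\Gamma$, its slot is therefore within $u+c$ of $\rho^*(x)$. Both $\rho_j(x)$ and $\rho_{j+1}(x)$ are within $c$ of $\rho^*(x)$, so the slot lies in $I_j(x)$.

In each of profiles $1$ and $2$ there remain $L/2$ items of block $0$ and $L/2$ items of block $J$. Put them, in order, into the first and the last $L/2$ columns. Arrange the copies like profile $2$. Only these $L$ columns have nonzero cost, so $\mathrm{OPT}\le T$.

Now suppose the formula is unsatisfiable. Assume that, in some arrangement, all columns in the blocks $j_0,\dots,j_1$ of one round have cost zero. Let $j_0<j<j_1$. As $w\le L$, the occurrence of $x$ in block $j$ lies in one of those columns. It shares the column with an occurrence of $x$ in the other of profiles $1$ and $2$. The two are at most $2w\le2L$ apart, and their block numbers differ by an odd number, so the blocks are adjacent.

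Hence exactly one of the links $(x,j-1)$ and $(x,j)$ occupies a single column. The links of the round that do so are thus the active links of some assignment. That assignment violates a clause, whose links then occupy distinct slots in their windows. This contradicts Lemma 7.

Every round therefore contains a column of positive cost, and by (1) this cost is at least $2^{1-p}$. Hence $\mathrm{OPT}\ge T+1$. □

### 5.2 General costs

With general costs, each of the $N$ permutations can store almost $2w$ bits. We test a clause by supplying two tokens and only one column that is free to take a token.

**Theorem 4.** *From a $(u,c)$-row formula with $V$ variables one can construct in polynomial time an instance of $N$-MCLP with costs in $\{0,1\}$, $w=V/(2N)+O(1)$, and $n$ polynomial in $V$. Its minimum is zero if and only if the formula is satisfiable.*

*Proof.* Adding $O(1)$ rows, split the rows into $N$ classes of $L$ variables each, one class for each permutation. Number each class by $\rho(x)\in[L]$. Put $h=c+1$, $L'=L+h$ and $w=L/2+3h$. We may assume $L>6h$. Let the clauses be $\Gamma_0,\dots,\Gamma_{J-1}$, and put $n=JL'+L$.

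For $0\le j\le J$, block $j$ contains the *occurrence* $jL'+\rho(x)$ of each variable $x$, in the permutation for its class. For $j<J$ these are followed, in each permutation, by $h$ *spare* items. The first spare item in each of permutations $1$ and $2$ is a *token*. Step $j<J$ has slots $\kappa\in[L']$, namely the columns $jL'+L/2+\kappa$.

Fix a step $j$. Greedily choose distinct slots $\kappa_x\in[\rho(x),\rho(x)+c-1]$ for the variables $x$ of $\Gamma_j$. For each $r$, choose a set $Q_r$ of $h$ slots that contains slot $L'$, and contains $\kappa_x$ exactly when $x$ is outside class $r$.

Assign the $L$ slots outside $Q_r$ to the variables of class $r$. A variable $x$ of $\Gamma_j$ receives $\kappa_x$, and the others receive the remaining slots in order. Every $x$ then has a slot within $2h$ of $\rho(x)$.

A tuple of items has cost $0$ in a slot of step $j$ if it obeys the following rules, and cost $1$ otherwise.

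1. If the slot is in $Q_r$, permutation $r$ supplies a spare item of block $j$.
2. If the slot is assigned to $x$ in class $r$, permutation $r$ supplies the occurrence of $x$ in block $j$ or block $j+1$. We say that $x$ is respectively true or false at this step.
3. Slot $L'$ holds at most one token. Slot $\kappa_x$ holds a token only if the value of $x$ at this step satisfies $\Gamma_j$. No other slot holds a token.

The first $L/2$ columns have cost $0$ precisely on occurrences from block $0$, and the last $L/2$ precisely on occurrences from block $J$. Every item allowed by rules 1 and 2 is within $L/2+3h=w$ of its column.

Given a satisfying assignment, follow it in rule 2 at every step. By balance, each permutation has $L/2$ occurrences left in block $0$ and $L/2$ in block $J$. These fill the outer columns in order. At step $j$, choose a variable $x$ that satisfies $\Gamma_j$. One of permutations $1$ and $2$ does not carry the class of $x$. Put its token in slot $\kappa_x$, and put the other token in slot $L'$. The other spare items fill the rest of each $Q_r$. The total cost is zero.

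Conversely, take an arrangement of cost zero. For $0<j<J$, the occurrence of $x$ in block $j$ lies in exactly one of the slots of $x$ at steps $j-1$ and $j$. So $x$ has the same value at both steps, and hence at all steps. At step $j$ at least one token lies in a slot $\kappa_x$, so these values satisfy $\Gamma_j$. □

## 6 Analysis of running time

The Strong Exponential Time Hypothesis [7] states that for every $\delta>0$ there is a $q$ such that $q$-SAT on $v$ variables cannot be solved in time $O(2^{(1-\delta)v})$. We transfer it to row formulas by an encoding in the style of [4, 8].

**Lemma 8.** *Assume SETH, and let $0<\delta<1$.*

*(a) For every $u\ge1$ there is a $c$ such that satisfiability of $(u,c)$-row formulas with $M$ rows cannot be decided in time $B_u^{(1-\delta)M}M^{O(1)}$.*

*(b) There are $u$ and $c$ such that satisfiability of $(u,c)$-row formulas with $V$ variables cannot be decided in time $2^{(1-\delta)V}V^{O(1)}$.*

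*Proof.* (a) Choose $g$ so that $b=\lfloor g\log_2B_u\rfloor$ satisfies $g\log_2B_u\le(1+\delta)b$. Split the variables of a $q$-CNF formula into $\lceil v/b\rceil$ groups of size at most $b$. Represent each group by $g$ rows, using a fixed surjection from the balanced assignments of those rows onto the assignments of the group. Include the balancing clauses.

An original clause depends on at most $gq$ rows. For each balanced assignment of those rows that violates it, add the negative clause on the variables that this assignment makes true. Among the balanced assignments of those rows, the new clause excludes only that one.

We obtain an equisatisfiable $(u,c)$-row formula with $c=\max(u+1,ugq)$ and $B_u^M=O(2^{(1+\delta)v})$. If (a) failed, then $q$-SAT could be solved in time $2^{(1-\delta^2)v}v^{O(1)}$ for every $q$.

(b) Choose $u$ with $B_u^{1-\delta/2}\ge4^{u(1-\delta)}$. Apply (a) with $\delta/2$, noting that $V=2uM$. □

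**Corollary 1.** *Fix $w\ge1$. Threshold PM can be solved in time $B_w^N(nNU)^{O(1)}$. Assuming SETH, it cannot be solved in time $\beta^N(nNU)^{O(1)}$ for any $\beta<B_w$.*

*Proof.* We may assume $0\le T\le nNU^p$. Theorem 1(a) with $\eta=1/(2T+2)$ then gives the upper bound, using rationals of polynomial size.

For the lower bound, take a $(w,c)$-row formula with $M$ rows. Append $2w$ variables that occur in no clause, one of which is $z$, and apply Theorem 2. This gives $N=M+3$, so Lemma 8(a) applies. □

The same argument shows that SETH excludes a smaller base in either part of Theorem 1, for any polynomial dependence on the other parameters.

Table 1 compares the bases. Its middle row counts edges in the graph of [3] exactly. Away from the ends of that graph, half of the availability sets have one move and the others have $w+1$.

| $w$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Bound stated in [3]: $(w+1)B_w$ | 4 | 18 | 80 | 350 |
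| Edges per layer in [3]: $(w+2)B_w/2$ | 3 | 12 | 50 | 210 |
| Optimal under SETH: $B_w$ | 2 | 6 | 20 | 70 |

**Table 1.** Base of the exponential in $N$ for PM with integer readings of polynomial size.

For fixed $N$, the algorithm of [3, Corollary 3] takes time $O(nw^N4^{Nw})$.

**Corollary 2.** *Assume SETH and fix $N\ge2$. For no $\beta<4^N$ can $N$-MCLP be solved in time $\beta^wn^{O(1)}$, even with costs in $\{0,1\}$.*

*Proof.* In Theorem 4 we have $4^{Nw}=O(2^V)$. Apply Lemma 8(b). □

**Corollary 3.** *Assume SETH and fix $N\ge2$. For no $\beta<\max(16,4^{N-2})$ can threshold PM be solved in time $\beta^w(nU)^{O(1)}$. For $N=2$ the base $16$ is optimal.*

*Proof.* In Theorem 3 we have $16^w=O(2^V)$, so Lemma 8(b) gives the bound $16$.

For $N\ge3$, append to a row formula between $1$ and $N-2$ lists of $2u$ unused variables, including $z$, so that the total number of lists and rows is divisible by $m=N-2$. Concatenate them into $m$ lists of equal length $2w$. A satisfying assignment extends to one that has $z=1$ and balances all $m$ lists. Theorem 2 then applies, with $4^{mw}=O(2^V)$, and Lemma 8(b) gives the bound $4^{N-2}$.

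For $N=2$, the matching upper bound follows from Theorem 1(a), since $B_w^2\le16^w$. □

## 7 Conclusions

For PM with a fixed limit $w$ and integer readings of polynomial size, we showed that the running time can be brought down to the number of vertices in the graph of [3], up to polynomial factors. Under SETH the resulting base $\binom{2w}{w}$ is optimal. Under the same hypothesis, the dependence on $w$ in [3] is already optimal for $N$-MCLP with any fixed $N\ge2$, and for PM with two profiles. Our hard instances have length growing with $N$ and $w$, so they do not settle the case of a fixed length such as $n=48$.

Two gaps remain. For PM with fixed $N\ge3$, we have only placed the optimal base between $\max(16,4^{N-2})$ and $4^N$. Also, our exact algorithm is polynomial in the magnitude of the readings rather than in their bit length. For arbitrary readings we reach the base $\binom{2w}{w}$ only up to a factor $1+\eta$ in the objective.
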